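# Sharp Approximation Guarantees for Ward's Method on Arbitrary and Intrinsically Low-dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the partitions produced by Ward's method can be from optimal for the $k$-means objective. Großwendt, Röglin and Schmidt gave examples with approximation ratio $\Omega(k^\gamma)$, where $\gamma=\log_2(3/2)$, and upper bounds for well-separated data and for data on a line. We prove matching upper bounds without any separation assumption. On $n$ weighted points in any dimension, the ratio is $O(n^\gamma)$. On data of doubling dimension $d$, Ward's partition into $k+m$ clusters costs at most $C_d(1+k/(m+1))^\gamma$ times the optimum for $k$ clusters, whatever the number of points and the ambient dimension. In particular, any fixed percentage of extra clusters gives a constant factor. The first bound is sharp up to a constant, and so is the second once $d$ exceeds an absolute constant. The second bound extends to data near a low-dimensional set, with a logarithmic factor on the noise term.

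## 1. Introduction

Let $X\subset\mathbb R^D$ be a set of $n$ distinct points with positive weights $w_x$. Its optimal $k$-means cost is
$$\mathrm{opt}_k=\min_{\#Z\le k}\ \sum_{x\in X}w_x\operatorname{dist}(x,Z)^2 .$$
When $k$ is not known in advance, one often builds a hierarchy containing a partition of every size. The standard procedure is that of Ward (1963): start from singletons, and repeatedly merge the two clusters whose union increases the cost least. We write $\mathrm{Ward}_k$ for the cost when $k$ clusters remain, with $\mathrm{Ward}_k=0$ for $k\ge n$.

There are hierarchies within a constant factor of optimal at every level (Lin et al., 2010), but Ward's is not one of them. Großwendt, Röglin and Schmidt (2019) constructed data in $\mathbb R^D$ with $k=2^D$ and $\mathrm{Ward}_k/\mathrm{opt}_k=\Omega((3/2)^D)$. They proved constant upper bounds when the optimal clusters are well separated, and when $D=1$. This leaves open whether their examples are the worst possible, and what can be guaranteed for overlapping clusters on a low-dimensional set. We know of no published upper bound for general data, even in the plane.

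We answer both questions. Throughout,
$$\gamma=\log_2(3/2)\approx0.585,\qquad q=\frac1{1+\gamma}=\log_32 .$$
For every data set, Theorem 1 gives $\mathrm{Ward}_k\le Cn^\gamma\,\mathrm{opt}_k$. For data of doubling dimension $d$, Theorem 3 gives
$$\mathrm{Ward}_k\le C_d\,k^\gamma\,\mathrm{opt}_k,\qquad \mathrm{Ward}_{\lceil(1+\varepsilon)k\rceil}\le C_d\,\varepsilon^{-\gamma}\,\mathrm{opt}_k\quad(0<\varepsilon\le1).$$
None of the three exponents can be lowered. The constant $C_d$ depends on neither $n$ nor $D$, and the algorithm is not told $d$.

Section 2 states the results and relates them to earlier work. Section 3 proves the upper bounds, and Section 4 discusses their scope. The appendices contain the proofs of the lemmas and of the lower bound.

**Notation.** The Euclidean norm is $|\cdot|$. For $A\subseteq X$, we write $w_A$ for its weight, $\mu_A$ for its weighted mean, and $V_A=\sum_{x\in A}w_x|x-\mu_A|^2$ for its cost. For a scalar or vector function $h$ on $X$,
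$$\|h\|^2=\sum_xw_x|h(x)|^2,\qquad \langle h\rangle_{A,p}=\Big(w_A^{-1}\sum_{x\in A}w_x|h(x)|^p\Big)^{1/p}.$$
The symbol $\lesssim$ hides an absolute constant, except in Section 3.3 and Appendix B, where the constant may depend on $d$.

## 2. Main results

### 2.1 Ward partitions and trees

Merging disjoint sets $A$ and $B$ costs
$$\Delta(A,B)=V_{A\cup B}-V_A-V_B=\frac{w_Aw_B}{w_A+w_B}|\mu_A-\mu_B|^2 .$$
Fix a run of Ward's method, with ties broken arbitrarily. A *cluster* is a node of the resulting tree. Successive merge costs are nondecreasing (Großwendt et al., 2019, Corollary 6), so we treat cost as time.

Let $P_s$ be the partition after all merges of cost at most $s$, and let $P_s(x)$ be its member containing $x$. Put $N(s)=\#P_s$ and $W(s)=\sum_{A\in P_s}V_A$. A cluster $A$ is created at time $b_A$ and is merged into its parent $A^+$ at time $t_A$. Here $b_A=0$ for singletons and $t_X=\infty$. Thus $A\in P_s$ exactly when $b_A\le s<t_A$, and
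$$b_A\le V_A,\qquad w_A|\mu_A-\mu_{A^+}|^2\le t_A. \tag{1}$$
The greedy rule says that distinct $A,B\in P_s$ satisfy
$$|\mu_A-\mu_B|^2>s/w_A+s/w_B. \tag{2}$$
Since $N(\sigma)-1$ merges cost more than $\sigma$,
$$W(s)+sN(s)=\int_0^sN(\sigma)\,d\sigma,\qquad \mathrm{Ward}_j=\int_0^\infty(N(\sigma)-j)_+\,d\sigma. \tag{3}$$

### 2.2 Ward's method: arbitrary data

**Theorem 1.** *There is an absolute constant $C$ such that, for all $1\le k<n$, $s>0$ and integers $m\ge0$,*
$$N(s)-k\le C\,n^{1-q}\Big(\frac{\mathrm{opt}_k}{s}\Big)^q,\qquad \mathrm{Ward}_{k+m}\le C\Big(\frac n{m+1}\Big)^\gamma\mathrm{opt}_k .$$

The exponent has a simple origin. Consider a cluster that holds only a small share of each optimal cluster it meets. It typically has another cluster near each of its points, so it is merged by about time $V_A$. Merging two such clusters can then at most triple the cost per cluster while halving their number. Most of the proof goes into showing that these clusters account for Ward's cost and that exceptions are rare.

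### 2.3 Ward's method: intrinsically low-dimensional data

**Definition.** A set $\mathcal M\subset\mathbb R^D$ has *doubling dimension at most $d$* if every ball of the metric space $\mathcal M$ can be covered by $2^d$ balls of half the radius.

Fix a nonempty closed set $\mathcal M$ of doubling dimension at most $d$, with $d\ge1$, and let
$$\nu=\sum_xw_x\operatorname{dist}(x,\mathcal M)^2 .$$
If $X$ itself has doubling dimension at most $d$, take $\mathcal M=X$, so that $\nu=0$.

**Theorem 2.** *For all $1\le k\le n$ and $\lambda>0$,*
$$W(\lambda)+\lambda N(\lambda)\le C_d\big(\mathrm{opt}_k+\lambda k+\nu\log(2n/k)\big).$$

When $\nu=0$, cutting the tree at height $\lambda$ is therefore a constant-factor approximation for $k$-means with a penalty $\lambda$ per cluster. This is the DP-means objective of Kulis and Jordan (2012). Combining the two theorems gives our main result.

**Theorem 3.** *For all $1\le k<n$ and integers $m\ge0$,*
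$$\mathrm{Ward}_{k+m}\le C_d\Big(1+\frac k{m+1}\Big)^\gamma\big(\mathrm{opt}_k+\nu\log(2n/k)\big).$$

Theorem 1 and the case $\nu=0$ of Theorem 3 are sharp.

**Proposition 4.** *There is an absolute constant $d_0$ with the following property. Whenever $k\ge4(m+1)$, some set of at most $2k$ points, with integer weights and doubling dimension at most $d_0$, satisfies*
$$\mathrm{Ward}_{k+m}\ge\frac19\Big(\frac k{m+1}\Big)^\gamma\mathrm{opt}_k>0$$
*for every way of breaking ties.*

### 2.4 Connection to previous works

The closest work is that of Großwendt et al. (2019). The example in Proposition 4 is a minor variant of theirs. We add only that its doubling dimension is bounded and that it covers $m>0$. Our contribution is the upper bounds.

For complete linkage in fixed Euclidean dimension, Ackermann et al. (2014) use a packing argument to reach $2k$ clusters and treat the remaining merges separately. Theorem 3 has the same two stages. Bateni et al. (2025) use packing properties of Ward's criterion in low dimension to obtain parallel algorithms. In our setting the centroids need not lie in any set of bounded dimension, so a volume argument is not available.

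A recursion of the form $(a,b)\mapsto a+b+\min(a,b)$, with its exponent $\log_23$, appears in the analyses of complete linkage by Arutyunova et al. (2024) and Dasgupta and Laber (2024). They apply it to diameters of families of clusters. For Ward's costs it holds only up to errors, which Lemmas 6 and 7 control.

Bounding an error by counting the tree nodes whose refinement exceeds a threshold, as in (3), comes from tree approximation (Cohen et al., 2001). Liao and Maggioni (2016) use it for point clouds, with the growth of the count as a regularity assumption. Here the count has to be derived from the greedy rule. We also use Maurey's sampling argument (Pisier, 1981), in the manner of the entropy bounds for convex hulls in Dudley (1987), and the martingale sharp-function inequality (Fefferman and Stein, 1972; Garsia, 1973). We prove the forms that we need.

## 3. Performance analysis of Ward's method

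### 3.1 Estimates on a fixed partition

For any finite set $Z$ of centers and any $A\subseteq X$, the triangle inequality gives
$$w_A\operatorname{dist}(\mu_A,Z)^2\le2V_A+2\sum_{x\in A}w_x\operatorname{dist}(x,Z)^2. \tag{4}$$

**Lemma 5.** *For all $s>0$, $z\in\mathbb R^D$ and $j\ge1$,*
$$\sum_{A\in P_s}\big(s-w_A|\mu_A-z|^2\big)_+\le s, \tag{5}$$
$$s\,(N(s)-j)\le2W(s)+2\,\mathrm{opt}_j. \tag{6}$$

Lemmas 5–8 are proved in Appendix A.

### 3.2 Performance analysis for arbitrary data

**Proof of Theorem 1.** Write $\mathrm{opt}=\mathrm{opt}_k>0$ and $E(s)=N(s)-k$. Let $T$ be the first time at which $E\le0$, and put $G(s)=\mathrm{opt}+\int_0^sE$ on $[0,T]$. By (3) and (6), for $s<T$,
$$G(s)=\mathrm{opt}+W(s)+sE(s)\le3\big(\mathrm{opt}+W(s)\big). \tag{7}$$
Equivalently, $sE(s)\le\frac23G(s)$. Since $G'=E$ almost everywhere,
$$G(Ks)\le K^{2/3}G(s)\qquad(K\ge1,\ Ks\le T). \tag{8}$$
If $k=1$ then $G\le2\,\mathrm{opt}$. So $E(s)\le\min(n,2\,\mathrm{opt}/s)$, which gives the first claim. Assume now that $k\ge2$.

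**Minority clusters.** Fix an optimal partition $O_1,\dots,O_k$, with means $c_i$ and weights $\omega_i$. For $x\in O_i$ put $i(x)=i$ and $c(x)=c_i$. Define
$$e_A=\sum_{x\in A}w_x|x-c(x)|^2,\qquad a_A=\sum_{x\in A}\frac{w_x}{\omega_{i(x)}} .$$
Thus $a_A$ is the fractional number of optimal clusters that $A$ contains.

**Lemma 6.** *Let $K\ge1$, $s>0$ and $Ks<T$, and put $U_B=V_B+\min(t_B,s)$. There is a family $\mathcal B$ of disjoint clusters, each with $b_B\le s$ and $a_B\le1/2$, such that*
$$\alpha:=\sum_{B\in\mathcal B}a_B\lesssim K^{-1/3}\frac{G(s)}s,\qquad G(s)\lesssim\mathrm{opt}+\sum_{B\in\mathcal B}U_B+K^{-1/3}G(s).$$

For $\sigma\le s$, let $F_\sigma$ consist of the members of $P_\sigma$ that are contained in a member of $\mathcal B$. Put
$$f(\sigma)=\#F_\sigma,\qquad g(\sigma)=\#\{A\in F_\sigma:V_A<\sigma\}.$$
As in (3), $\sum_{\mathcal B}U_B=\int_0^sf$. The next two lemmas show that these clusters seldom last much beyond time $V_A$, and that those which do last beyond it control $f$.

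**Lemma 7.** *For $0<\sigma\le s$,*
$$\Theta(\sigma):=\sum_{A\in F_\sigma}\big(\sqrt\sigma-\sqrt{V_A}\big)_+^2\lesssim\mathrm{opt}+\sqrt{\alpha\sigma G(\sigma)} .$$

**Lemma 8.** *For $0<\tau\le s$, we have $\tau^qf(\tau)\le q\int_0^\tau g(\sigma)\sigma^{q-1}d\sigma$.*

**Choice of the time.** Let $K$ be a large absolute constant, to be fixed below, and let $\epsilon=K^{-1/3}$. Put $s_0=\mathrm{opt}/n$ and
$$S_0=n^{1-q}\mathrm{opt}^q=ns_0^q,\qquad S=\max_{0\le\sigma\le T/(2K)}\frac{G(\sigma)}{\max(\sigma,s_0)^{1-q}} .$$
Taking $\sigma=0$ shows that $S\ge S_0$. We claim that $S\lesssim S_0$.

Let $s$ attain the maximum. If $s\le s_0$, then $G(s)\le2\,\mathrm{opt}$ and the claim holds. Otherwise apply Lemma 6 at time $s$, obtaining $\alpha\lesssim\epsilon Ss^{-q}$. For $s_0\le\sigma\le s$ we have $G(\sigma)\le S\sigma^{1-q}$, so Lemma 7 gives
$$\Theta(\sigma)\lesssim S\sigma^{1-q}\eta(\sigma),\qquad \eta(\sigma)=\frac{S_0}S\Big(\frac{s_0}\sigma\Big)^{1-q}+\epsilon^{1/2}\Big(\frac\sigma s\Big)^{q/2}\le2 .$$
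Since $\sigma f(\sigma)\le2W(\sigma)+2\Theta(\sigma)$, we also have $f(\sigma)\lesssim S\sigma^{-q}$ in this range.

**Estimate of $g$.** Let $\sigma=2^js_0\le s$ with $j\ge0$, and let $I=[\sigma,\min(2\sigma,s)]$. The clusters in $\bigcup_{\tau\in I}F_\tau$ are unions of members of $F_\sigma$, and any two are nested or disjoint. Hence there are at most $2f(\sigma)$ of them.

For each such $A$, let $l_A$ be the length of the interval $\{\tau\in I:V_A<\tau<t_A\}$. On this interval $A\in F_\tau$ by (1), and $(\sqrt\tau-\sqrt{V_A})^2\ge(\tau-V_A)^2/(8\sigma)$. Therefore
$$\sum_Al_A^3\le24\sigma\int_I\Theta\lesssim S\sigma^{3-q}\eta(\sigma).$$
By Hölder's inequality,
$$\int_Ig=\sum_Al_A\le(2f(\sigma))^{2/3}\Big(\sum_Al_A^3\Big)^{1/3}\lesssim S\sigma^{1-q}\eta(\sigma)^{1/3}.$$
The sum of $\eta(2^js_0)^{1/3}$ over these $j$ is bounded by two geometric series. On $[0,s_0]$ we use $g\le n$. Lemma 8 then yields
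$$\tau^qf(\tau)\lesssim S_0^{1/3}S^{2/3}+\epsilon^{1/6}S\qquad(0<\tau\le s).$$

**Conclusion.** Integrate this bound on $f$ over $[0,s]$ and insert it into Lemma 6. Since $G(s)=Ss^{1-q}$ and $\mathrm{opt}\le S_0s^{1-q}$,
$$S\le C_1\big(S_0^{1/3}S^{2/3}+\epsilon^{1/6}S\big),$$
where $C_1$ does not depend on $K$. Fix $K$ so that $C_1\epsilon^{1/6}\le1/2$. Then $S\le8C_1^3S_0$, as claimed.

For $s_0\le\sigma<T$, (7) and (8) now give
$$\sigma E(\sigma)\le(2K)^{2/3}G\big(\sigma/(2K)\big)\lesssim S_0\sigma^{1-q}.$$
For $\sigma<s_0$ we have $E(\sigma)\le n\le S_0\sigma^{-q}$, and for $\sigma\ge T$ we have $E(\sigma)\le0$. So $E(\sigma)\le CS_0\sigma^{-q}$ for all $\sigma>0$, which is the first claim.

Finally, for any $k\ge1$, the integer $(E(\sigma)-m)_+$ vanishes beyond $\sigma_m=(CS_0/(m+1))^{1/q}$. By (3),
$$\mathrm{Ward}_{k+m}\lesssim S_0\sigma_m^{1-q}\lesssim S_0^{1/q}(m+1)^{-\gamma}=\Big(\frac n{m+1}\Big)^\gamma\mathrm{opt}.\qquad∎$$

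### 3.3 Performance analysis for intrinsically low-dimensional data

Put $p=(2d+1)/(d+1)\in[3/2,2)$. For $x\in X$, let $\bar x$ be a nearest point of $\mathcal M$ and let $\zeta(x)=|x-\bar x|$, so that $\|\zeta\|^2=\nu$.

Let $\mathcal K(z,R)$ be the set of means of finitely supported probability measures $\pi$ on $\mathcal M$ with $\int|y-z|^pd\pi\le R^p$. The following estimate replaces the volume argument. Its essential feature is that the exponent of $1/\eta$ is below $2$.

**Lemma 9.** *For $\eta>0$, a subset of $\mathcal K(z,R)$ with pairwise distances at least $\eta R$ has at most $\mathcal N(\eta)=\exp\big(C_d(1+\eta^{-2+1/(2d)})\big)$ points.*

Lemmas 9–11 are proved in Appendix B.

**Proof of Theorem 2.** We consider only clusters contained in members of $P_\lambda$, which we call roots. Let $\xi(x)=x-\mu_{P_\lambda(x)}$, so that $\|\xi\|^2=W(\lambda)$. Write $\Phi=\mathrm{opt}_k+\lambda k+\nu\log(2n/k)$.

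For $u\in\{1,p\}$ put
$$\operatorname{osc}_u(A)=\langle x-\mu_A\rangle_{A,u},\qquad M_uh(x)=\max_{A\ni x}\langle h\rangle_{A,u}.$$
Undoing the merges one at a time defines a filtration. Doob's inequality in $L^{2/u}$ therefore gives $\|M_uh\|\lesssim\|h\|$. Also $\operatorname{osc}_p(A)\le2M_p\xi(x)$ for $x\in A$.

To the merge $v$ of $B$ and $B'$ we associate the function
$$\psi_v=(\mu_B-\mu_{B\cup B'})\mathbf 1_B+(\mu_{B'}-\mu_{B\cup B'})\mathbf 1_{B'} .$$
These functions have mean zero and are orthogonal, and $\|\psi_v\|^2=\Delta(B,B')$. Their sum over the merges inside a cluster $A$ is $(x-\mu_A)\mathbf 1_A$.

**Noisy merges.** Let $\ell_v=|\mu_B-\mu_{B'}|$, and let $B_v$ be the lighter child, with ties broken arbitrarily. The cost of $v$ lies between $w_{B_v}\ell_v^2/2$ and $w_{B_v}\ell_v^2$.

Say that $v$ has *type* $(r,\sigma)$ if $\ell_v\in(r/2,r]$ and its cost is in $(\sigma/2,\sigma]$. In that case
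$$\sigma/(2r^2)<w_{B_v}<8\sigma/r^2. \tag{9}$$
Successive lighter children containing a given point at least double in weight. Hence

(∗) each point lies in $B_v$ for at most four merges $v$ of a given type.

Call $v$ *noisy* if $\langle\zeta\rangle_{B_v,1}>\ell_v/50$, and *clean* otherwise. Let $\xi_0=\sum_{v\text{ noisy}}\psi_v$. For a noisy merge, $\ell_v<50M_1\zeta$ on $B_v$. By (∗) and a geometric sum over dyadic $r$, the noisy merges with cost in $(\sigma/2,\sigma]$ have total cost $\lesssim\|M_1\zeta\|^2\lesssim\nu$.

The merges of cost at most $\lambda k/n$ cost at most $\lambda k$ in total. The remaining costs fall in $O(\log(2n/k))$ dyadic intervals. Thus $\|\xi_0\|^2\lesssim\Phi$.

**Lemma 10.** *For each $\epsilon>0$ there is $C_{d,\epsilon}$ such that every cluster $A$ satisfies*
$$\operatorname{osc}_1(A)\le\epsilon\big(\operatorname{osc}_p(A)+\langle\zeta\rangle_{A,p}\big)+2\langle\xi_0\rangle_{A,1}+C_{d,\epsilon}\sqrt{b_A/w_A}.$$

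**Reduction to a maximal radius.** Let $\sigma_j=2^{-j}\lambda$ and
$$r^*(x)=\max_{j\ge0}\big(\sigma_j/w_{P_{\sigma_j}(x)}\big)^{1/2}.$$
The term $j=0$ shows that $\lambda N(\lambda)\le\|r^*\|^2$.

If $A\ni x$ is not a root, choose $j$ with $\sigma_j<t_A\le2\sigma_j$. Then $P_{\sigma_j}(x)\subseteq A$, so $b_A/w_A\le t_A/w_A\le2r^*(x)^2$. By (1) and Lemma 10,
$$w_A^{-1}\sum_{y\in A}w_y|y-\mu_{A^+}|\le H(x),\qquad H=\epsilon(2M_p\xi+M_p\zeta)+2M_1\xi_0+C'_{d,\epsilon}r^*. \tag{10}$$

Let $\xi^*(x)=\max_{A\ni x}|\mu_A-\mu_{P_\lambda(x)}|$, which is at least $|\xi(x)|$. For $\theta>0$, let $\mathcal A_\theta$ consist of the maximal clusters whose mean is farther than $\theta$ from the mean of their root. These clusters partition $\{\xi^*>\theta\}$. Each $B\in\mathcal A_{2\theta}$ lies in some $A\in\mathcal A_\theta$, and then $|\mu_B-\mu_{A^+}|\ge\theta$. Jensen's inequality and (10) give
$$\theta\,w_{\{\xi^*>2\theta\}}\le\sum_{A\in\mathcal A_\theta}\sum_{y\in A}w_y|y-\mu_{A^+}|\le\sum_{x:\,\xi^*(x)>\theta}w_xH(x).$$
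Integrating over $\theta$ yields $\|\xi^*\|^2/8\le\|\xi^*\|\,\|H\|$, so $\|\xi\|\le8\|H\|$. Choosing $\epsilon$ small in terms of $d$ absorbs the term $M_p\xi$. We obtain
$$W(\lambda)+\lambda N(\lambda)\lesssim\|r^*\|^2+\Phi. \tag{11}$$

**Estimate of $r^*$.** Let $Z$ be an optimal set of $k$ centers and let $\delta(x)=\operatorname{dist}(x,Z)$. Given $L\ge1$, call $A\in P_\sigma$ *tight* if, with $r=\sqrt{\sigma/w_A}$,
$$\operatorname{osc}_p(A)\le Lr\qquad\text{and}\qquad\langle\delta+\zeta\rangle_{A,p}\le r/8 .$$

**Lemma 11.** *Each $P_\sigma$ has at most $C_{d,L}\,k$ tight clusters.*

If $A\ni x$ is not tight, then $r\le2M_p\xi(x)/L$ or $r\le8M_p(\delta+\zeta)(x)$. A tight member of $P_{\sigma_j}$ contributes at most $w_Ar^2=\sigma_j$ to $\|r^*\|^2$. Hence
$$\|r^*\|^2\lesssim L^{-2}W(\lambda)+\mathrm{opt}_k+\nu+C_{d,L}\,k\lambda .$$
Insert this into (11) and take $L$ large in terms of $d$. ∎

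**Proof of Theorem 3.** Let $\lambda=(\mathrm{opt}_k+\nu\log(2n/k))/k$. Theorem 2 gives $W(\lambda)\lesssim\lambda k$ and $N(\lambda)\lesssim k$. If $N(\lambda)\le k+m$, then $\mathrm{Ward}_{k+m}\le W(\lambda)$ and we are done.

Otherwise let $X'$ consist of the points $\mu_A$ with weights $w_A$, for $A\in P_\lambda$. These points are distinct by (2). The rest of the run is a run of Ward's method on $X'$, so
$$\mathrm{Ward}_{k+m}(X)=W(\lambda)+\mathrm{Ward}_{k+m}(X').$$
By (4), $\mathrm{opt}_k(X')\le2W(\lambda)+2\,\mathrm{opt}_k\lesssim\lambda k$. Theorem 1 applied to $X'$ completes the proof. ∎

## 4. Discussions and extensions

### 4.1 Levels without an elbow

For $\nu=0$, Theorem 3 gives $\mathrm{Ward}_k\le C_d\,\mathrm{opt}_{\lceil k/2\rceil}$. Ward's method is thus a constant-factor approximation, with no extra clusters, at every level where halving $k$ raises the optimum by a bounded factor. This complements the known guarantee for well-separated clusters. Since no bound depends on $D$, all the results also hold in the feature space of a kernel.

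### 4.2 Scope of the bounds

The constants $C_d$ produced by our proof are large. The example in Proposition 4 has ambient dimension of order $\log k$, and we do not claim that $\gamma$ is the best exponent for small $d$ or for a fixed ambient dimension. The example also uses multiplicities, so sharpness in Theorem 1 refers to the number of distinct points. We do not know whether the logarithm multiplying $\nu$ is necessary.

## Appendix A. Proofs of Lemmas 5–8

### A.1 Proof of Lemma 5

Take any $l\ge1$ members of $P_s$, of total weight $\omega$. By the pairwise formula for the variance and (2),
$$\sum_Aw_A|\mu_A-z|^2\ge\frac1\omega\sum_{\{A,B\}}w_Aw_B|\mu_A-\mu_B|^2\ge\frac s\omega\sum_{\{A,B\}}(w_A+w_B)=s(l-1).$$
Applying this to the clusters with a positive term in (5) proves (5).

Summing (5) over an optimal set $Z$ of at most $j$ centers gives $\sum_A(s-w_A\operatorname{dist}(\mu_A,Z)^2)\le js$. Together with (4), this proves (6). ∎

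### A.2 Proof of Lemma 6

**Step One: few centers are crowded.** Put $\beta=Ks/4$, $R_i=\min_{j\ne i}|c_i-c_j|$ and $J=\{i:\omega_iR_i^2\le\beta\}$. Join each index to the index of one nearest other center. Every component of this graph has at most one cycle, so the graph is 3-colorable. Hence there is $J'\subseteq J$ with $\#J'\ge\#J/3$ whose chosen neighbors all lie outside $J'$.

Reassigning each $O_i$, $i\in J'$, to the neighboring center shows that $\mathrm{opt}_{k-\#J'}\le\mathrm{opt}+\beta\,\#J'$. Since $N(Ks)>k$, inequality (6) at time $Ks=4\beta$ gives
$$4\beta\,\#J'\le2G(Ks)+2\beta\,\#J'.$$
By (8), $\#J\le12K^{-1/3}G(s)/s$.

Let $Q_A=\sum_{x\in A}w_xR_{i(x)}^2$. As $1/\omega_i<R_i^2/\beta$ for $i\notin J$, every disjoint family of clusters satisfies
$$\sum a_B\le\#J+\beta^{-1}\sum Q_B. \tag{12}$$

**Step Two: a preliminary family.** We build a disjoint family $\mathcal B_0$ by examining each $A\in P_s$. If $|\mu_A-c_i|\ge R_i/4$ for all $i$, put $A$ into $\mathcal B_0$. In this case
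$$Q_A\le16\sum_{x\in A}w_x|\mu_A-c(x)|^2\le32(V_A+e_A).$$
Otherwise fix $i$ with $|\mu_A-c_i|<R_i/4$. Put into $\mathcal B_0$ the maximal clusters $B\subset A$ with $|\mu_B-c_i|\ge R_i/4$. Each has $t_B\le s$ and $|\mu_{B^+}-c_i|<R_i/4$. We claim that
$$w_B|\mu_B-c_i|^2\le4(U_B+e_B). \tag{13}$$
If $|\mu_B-c_i|\ge R_i/2$, then $|\mu_B-c_i|\le2|\mu_B-\mu_{B^+}|$, and (1) applies. Otherwise $c_i$ is the center nearest to $\mu_B$, and (4) applies.

A point $x\in A$ lying in no such $B$ has $|x-c_i|<R_i/4$, and hence $|x-c_i|\le|x-c(x)|$. Using $V_A\le\sum_{x\in A}w_x|x-c_i|^2$ and (13), and summing over $P_s$, we get
$$W(s)\le4\,\mathrm{opt}+5\sum_{B\in\mathcal B_0}U_B. \tag{14}$$

Now let $x$ lie in one of these clusters $B\subset A$. If $i(x)=i$, then $R_{i(x)}\le4|\mu_B-c_i|$. If not, then
$$R_{i(x)}\le|c(x)-c_i|\le|c(x)-x|+|x-\mu_B|+|\mu_B-c_i|.$$
So (13) gives $Q_B\lesssim V_B+t_B+e_B$. The numbers $t_B$ of these clusters sum to at most $2W(s)$, because each merge has two children. Together with the first case, this shows $\sum_{\mathcal B_0}Q_B\lesssim G(s)$. By (12),
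$$\sum_{B\in\mathcal B_0}a_B\lesssim K^{-1/3}G(s)/s. \tag{15}$$

**Step Three: removing large clusters.** Call a cluster $B$ *large* if $a_B>1/2$. Let $\mathcal B$ consist of the maximal clusters that are not large and are contained in a member of $\mathcal B_0$. The bound on $\alpha$ follows from (15).

Let $A\in\mathcal B_0$ be large. Each merge inside $A$ lies inside a member of $\mathcal B$, has a member of $\mathcal B$ as a child, or joins two large clusters. There are at most $2a_A$ minimal large clusters in $A$, so at most $2a_A-1$ merges are of the last kind. Each costs at most $s$. Therefore
$$U_A\le\sum_{B\in\mathcal B,\ B\subseteq A}U_B+2sa_A .$$
This also holds when $A$ is not large, since then $A\in\mathcal B$. Combining it with (7), (14) and (15) finishes the proof. ∎

### A.3 Proof of Lemma 7

Let $H_i=\sum_{y\in O_i}w_y|\mu_{P_\sigma(y)}-c_i|^2$, so that $\sum_iH_i\le2G(\sigma)$. Fix $u>0$, and for $A\in F_\sigma$ put
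$$z_A=\sum_{i:\,H_i>u}\big(\sigma-w_A|\mu_A-c_i|^2\big)_+ .$$
At most $2G(\sigma)/u$ indices have $H_i>u$. So (5) gives $\sum_Az_A\le2\sigma G(\sigma)/u$.

If $H_i>u$, then $\sqrt{\sigma/w_A}\le|\mu_A-c_i|+\sqrt{z_A/w_A}$ by the definition of $z_A$.

Suppose that $H_i\le u$. Since $a_A\le1/2$, at least half the weight of $O_i$ lies outside $A$. Some other member of $P_\sigma$ therefore has its mean within $\sqrt{2u/\omega_i}$ of $c_i$. By (2), $\sqrt{\sigma/w_A}\le|\mu_A-c_i|+\sqrt{2u/\omega_i}$.

Taking $i=i(x)$, we find that every $x\in A$ satisfies
$$\sqrt{\sigma/w_A}\le|\mu_A-x|+|x-c(x)|+\sqrt{2u/\omega_{i(x)}}+\sqrt{z_A/w_A}.$$
Minkowski's inequality on $A$ gives $\sqrt\sigma\le\sqrt{V_A}+\sqrt{e_A}+\sqrt{2ua_A}+\sqrt{z_A}$. Hence
$$\Theta(\sigma)\le3\big(\mathrm{opt}+2u\alpha+2\sigma G(\sigma)/u\big).$$
Optimizing over $u$ proves the lemma. ∎

### A.4 Proof of Lemma 8

The function $(y+2)^q-y^q$ is decreasing and equals $1$ at $y=1$. By homogeneity,
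$$\big(a+b+\min(a,b)\big)^q\le a^q+b^q\qquad(a,b\ge0). \tag{16}$$
For a cluster $A$ contained in a member of $F_\tau$, put $\tau_A=\min(t_A,\tau)$ and $Y_A=\max(V_A,\tau_A)$. If $A$ has children $B,B'$, then $V_A=V_B+V_{B'}+b_A$ and $b_A=\tau_B=\tau_{B'}$. So (16) gives $V_A^q\le Y_B^q+Y_{B'}^q$.

We have $Y_A^q=V_A^q+(\tau_A^q-V_A^q)_+$, and singletons have cost zero. By induction,
$$Y_A^q\le\sum_{B\subseteq A}(\tau_B^q-V_B^q)_+=q\int_0^\tau\#\{B\subseteq A:V_B<\sigma<\tau_B\}\,\sigma^{q-1}d\sigma,$$
where $B$ ranges over clusters. By (1), every $B$ counted at time $\sigma$ belongs to $F_\sigma$ and so is counted by $g(\sigma)$. Now sum over $A\in F_\tau$, for which $Y_A\ge\tau$. ∎

## Appendix B. Proofs of Lemmas 9–11

### B.1 Proof of Lemma 9

We may assume that $z=0$ and $R=1$. By doubling, the part of $\mathcal M$ in any ball of radius $a$ can be covered by $(4a/b)^d$ balls of radius $b\le a$.

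Let $r=\min(\eta/9,1/2)$, $\kappa=r^{1/d}\ge r$ and $L=r^{-(d+1)/d}$. Then $L^{1-p}=r$ and $L^{2-p}=1/\kappa$. On $\{y\in\mathcal M:|y|\le L\}$ choose two rounding maps:

- a map $u$ with $|y-u(y)|\le\kappa\max(1,|y|)$, taking $J\lesssim r^{-1}\log(1/r)$ values, obtained by covering the unit ball and each dyadic shell;
- a map $v$ with $|y-v(y)|\le r$, taking at most $(4L/r)^d$ values.

Set $u=v=0$ where $|y|>L$, and let $h=v-u$. For an admissible $\pi$,
$$\Big|\int y\,d\pi-\int u\,d\pi-\int h\,d\pi\Big|\le r+L^{1-p}=2r .$$
The vector $\int u\,d\pi$ lies in the ball of radius $3$ of a fixed subspace of dimension at most $J$. This ball can be covered by $(7/r)^J$ balls of radius $r$.

Next, $\int|h|^2d\pi\le4\kappa^2(1+L^{2-p})\le8\kappa$. The average of $J'=\lceil8\kappa/r^2\rceil$ independent samples of $h$ thus has mean squared error at most $r^2$. So some average of $J'$ values of $h$ is within $r$ of $\int h\,d\pi$. Since $h$ takes at most $r^{-C_d}$ values, there are at most $r^{-C_dJ'}$ such averages.

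It follows that $\mathcal K(0,1)$ has a cover by balls of radius $4r$ whose size has logarithm
$$\lesssim(J+J')\log(1/r)\lesssim r^{-2+1/d}\log^2(1/r)\lesssim r^{-2+1/(2d)} .$$
Since $8r<\eta$, each ball contains at most one point of an $\eta$-separated set. ∎

### B.2 Proof of Lemma 10

The claim is trivial for singletons. Otherwise, translate and rescale the points and the weights so that $\mu_A=0$, $w_A=1$ and $\operatorname{osc}_p(A)+\langle\zeta\rangle_{A,p}=1$. Then $\operatorname{osc}_1(A)\le1$. It suffices to show that $\operatorname{osc}_1(A)\le\epsilon+2\langle\xi_0\rangle_{A,1}$ whenever $b_A$ is below a threshold depending only on $d$ and $\epsilon$.

Put $\phi(x)=|x|+\zeta(x)$, which bounds both $|x|$ and $|\bar x|$ and has $\langle\phi\rangle_{A,p}\le1$. Fix $R\ge1$ with $6R^{1-p}\le\epsilon/2$. Call a cluster $B\subseteq A$ *remote* if $\langle\phi\rangle_{B,p}>R$, and let $\Omega$ be the union of the maximal remote clusters. Then $w_\Omega\le R^{-p}$, and Hölder's inequality gives $\sum_{x\in\Omega}w_x|x|\le R^{1-p}$.

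We split the expansion $x=\sum_v\psi_v(x)$ on $A$ into four groups and bound the $L^1$ norm of each.

1. *Merges inside maximal remote clusters.* Those inside $B$ sum to $(x-\mu_B)\mathbf 1_B$. The total norm is at most $2R^{1-p}$.

2. *All other noisy merges.* On $A$, the sum over all noisy merges inside $A$ equals $\xi_0$ minus its mean over $A$. Averaging this function over each maximal remote cluster leaves exactly the present group. The norm is thus at most $2\langle\xi_0\rangle_{A,1}$.

3. *Clean merges with a maximal remote child $B$.* The parent is not remote, so $|\mu_{B^+}|\le R$. The $L^1$ norm of $\psi_v$ is $2w_B|\mu_B-\mu_{B^+}|\le2\sum_{x\in B}w_x|x|+2Rw_B$. The total is at most $4R^{1-p}$.

4. *The remaining merges.* These are clean, and neither child is remote. By orthogonality, the norm is at most the square root of their total cost $\Sigma$.

It remains to show that $\Sigma\le\epsilon^2/4$ when $b_A$ is small. Sort the merges of group 4 by type $(r,\sigma)$, with $r$ and $\sigma$ powers of two. Any type that occurs has $r\le4R$, $\sigma\le r^2$ and $\sigma\le2b_A$.

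Fix a type, and let $\Gamma$ be the union of its lighter children. By (∗), the merges of this type cost at most $4r^2w_\Gamma$ in total. Since $\Gamma$ is a disjoint union of some of these children,
$$\langle\phi\rangle_{\Gamma,p}\le R,\qquad\langle\zeta\rangle_{\Gamma,1}\le r/50 .$$
Each such child is merged after time $\sigma/2$, so it is a union of members of $P_{\sigma/2}$. By (9), these members weigh less than $8\sigma/r^2$. By (2), their means are more than $r/3$ apart.

By Markov's inequality, the members $B$ with $\langle\phi\rangle_{B,p}\le4R$ and $\langle\zeta\rangle_{B,1}\le r/12$ carry at least half the weight of $\Gamma$. The means of $\bar x$ over these members lie in $\mathcal K(0,4R)$ and are at least $r/6$ apart. By Lemma 9, there are at most $\mathcal N_r=\mathcal N(r/(24R))$ of them. Hence $w_\Gamma\le\min(1,16\sigma\mathcal N_r/r^2)$, and
$$\Sigma\le64\sum_{r\le4R}\ \sum_{\sigma\le\min(r^2,\,2b_A)}\min(r^2,\sigma\mathcal N_r).$$
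Without the restriction $\sigma\le2b_A$, the double series is at most $\sum_{r\le4R}r^2(3+\log_2\mathcal N_r)$. This is finite because the exponent in Lemma 9 is below $2$. The terms depend only on $d$ and $R$. So the restricted sum tends to zero with $b_A$, at a rate depending only on $d$ and $\epsilon$. ∎

### B.3 Proof of Lemma 11

By (2), each center is within $\frac12\sqrt{\sigma/w_A}$ of $\mu_A$ for at most one $A\in P_\sigma$. This accounts for at most $k$ clusters. Let $A$ be any other tight cluster, so that $\operatorname{dist}(\mu_A,Z)>r/2$.

We first find two centers near $A$ whose distance is comparable to $r$. Let $z(x)$ be a center nearest to $x$, and $z_0$ a center nearest to $\mu_A$. Tightness gives
$$|z_0-\mu_A|\le\langle z(x)-\mu_A\rangle_{A,p}\le(L+1)r .$$
The function $h(x)=|z(x)-z_0|$ therefore satisfies
$$\langle h\rangle_{A,p}\le2(L+1)r,\qquad\langle h\rangle_{A,1}\ge|\mu_A-z_0|-r/8>3r/8 .$$
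Choose $L_1$ with $(2L+2)^pL_1^{1-p}\le1/8$. The values $h\le r/8$ contribute at most $r/8$ to the mean of $h$, and so do the values $h>L_1r$. Hence some center $z_1$ has $r/8<|z_1-z_0|\le L_1r$.

Order $Z$, once for all clusters, by farthest-point traversal (Gonzalez, 1985). Let $\varrho(z)$ be the distance from $z$ to its predecessors, with $\varrho=\infty$ for the first center. The centers with $\varrho>r/32$ form an initial segment, and every center is within $r/32$ of this segment. Replace $z_0$ and $z_1$ by centers of the segment within that distance. The replacements are distinct, and the later one, $z$, satisfies
$$r/32<\varrho(z)\le(L_1+1)r,\qquad|z-\mu_A|\le(L+L_1+2)r .$$
Charge $A$ to $z$.

Consider the clusters charged to a given $z$. The means of $\bar x$ over them lie in $\mathcal K(z,R)$, where $R=32(2L+L_1+3)\varrho(z)$. For two of them, with radii $r$ and $r'$, (2) and tightness show that these means are at distance at least
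$$\max(r,r')-\frac{r+r'}8\ge\frac{\varrho(z)}{2(L_1+1)} .$$
By Lemma 9, at most $C_{d,L}$ clusters are charged to each center. ∎

## Appendix C. Proof of Proposition 4

Let $L=\lfloor\log_2k\rfloor$, and let $u_0,\dots,u_L$ be orthonormal. The data set has three parts:

- *light* points $x_\varepsilon=\sum_{i=1}^L\varepsilon_i(3/2)^{i/2}u_i$ of weight $1$, for $\varepsilon\in\{-1,1\}^L$;
- *heavy* points $x_\varepsilon+2u_0$ of weight $H=3^{L+2}$;
- $k-2^L$ *extra* points of weight $1$ on a line, at distance at least $3^L$ from each other and from the convex hull of the other points.

There are $k+2^L\le2k$ points. Using the heavy and extra points as centers gives $0<\mathrm{opt}_k\le4\cdot2^L$.

**Doubling dimension.** If $j$ is the largest index at which two sign vectors differ, the squared distance between their light points lies between $4(3/2)^j$ and $12(3/2)^j$. The light points are thus $\sqrt3$-bi-Lipschitz equivalent to a binary ultrametric with geometrically spaced scales, whose doubling dimension is bounded independently of $L$. The data set is the union of this set, a translate of it and a subset of a line. Its doubling dimension is therefore at most an absolute constant $d_0$.

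**The run.** A *$j$-cube* is a set of $2^j$ light points sharing the signs $\varepsilon_{j+1},\dots,\varepsilon_L$. We claim that, for $j=0,\dots,L-1$ in turn, the method merges all pairs of sibling $j$-cubes. Each such merge costs $2^{j-1}\cdot4(3/2)^{j+1}=3^{j+1}$.

During round $j$, the light clusters are $j$-cubes and $(j+1)$-cubes, and every other merge is strictly more expensive:

- Two light clusters that are not sibling $j$-cubes differ in a sign of index at least $j+2$. Merging them costs at least $\frac32\cdot3^{j+1}$.
- The mean of an $i$-cube has squared distance at least $4+\sum_{l=1}^i(3/2)^l=1+3(3/2)^i$ from every heavy point. Merging the two costs at least $\frac H{H+2^i}(2^i+3^{i+1})>3^{i+1}$.
- Merging two heavy points, or merging an extra point with anything, costs more than $3^L$.

This proves the claim.

When all light clusters are $j$-cubes, with $j\ge1$, there are $k+2^{L-j}$ clusters, of total cost at least $2^L(3/2)^j$. Take the largest $j$ with $2^{L-j}\ge m+1$. Then $1\le j\le L$ and $2^j>k/(4(m+1))$. Since $4^\gamma=9/4$,
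$$\frac{\mathrm{Ward}_{k+m}}{\mathrm{opt}_k}\ge\frac{2^{\gamma j}}4\ge\frac19\Big(\frac k{m+1}\Big)^\gamma .\qquad∎$$
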